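# The exponent of finite adaptability with a fixed number of uncertain constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bertsimas and Caramanis approximate the best two contingency plans for a problem with $m$ uncertain constraints by searching over $m^2$ mixing weights. We determine how much of this search is necessary. We work in their robust scheduling model, with continuous variables, no first-stage decisions, rates in $[1,2]$, and an uncertainty polytope given by a list of scenarios. For every fixed $m\ge3$, the 2-adaptable value can be computed within $\varepsilon$ in time $\varepsilon^{-m(m-2)}$ times a polynomial in the input length and $\log(1/\varepsilon)$. Under the Strong Exponential Time Hypothesis, this exponent is optimal. Unconditionally, $\Theta(\varepsilon^{-m(m-2)})$ scenarios are sufficient, and in the worst case necessary, for their convex hull to reproduce the value within $\varepsilon$. If a hyperplane must decide between the two plans, both exponents become $2(m-2)$. For $k\ge3$ plans and $m\ge2k$, both equal $(k-1)(m^k-km)$ up to an additive $2k^2$.

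## I. INTRODUCTION

Finite adaptability, introduced by Bertsimas and Caramanis [2], lets a decision-maker prepare $k$ contingency plans and pick one after the uncertainty is revealed. Choosing the plans is NP-hard already for $k=2$. On the positive side, Proposition 6 of [2] gives an approximation scheme for two plans when the number $m$ of uncertain constraints is fixed, however large the decision space and the uncertainty set may be. The scheme attaches a *mixing weight* to each ordered pair of constraints and searches over a grid of weights. At mesh $\varepsilon$, it solves on the order of $\varepsilon^{-m^2}$ linear programs.

The same paper derives necessary conditions that every good choice of plans must satisfy. It suggests that a short list of them may certify the limits of $k$-adaptability.

We ask how far the scheme can be improved, and how short such certificates can be. Our setting is the scheduling model of [2, Section VIII], with $m$ products, $n$ stations and unit costs:

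$$\min\{\mathbf 1^\top y:\ By\ge\mathbf 1,\ y\ge0\},\qquad B\in\mathcal P=\operatorname{conv}\{B^1,\dots,B^N\}\subseteq[1,2]^{m\times n}.\tag{I.1}$$

*Remark 1:* Since the rates lie in $[1,2]$, an error of $\varepsilon$ in the constraints is equivalent, up to a constant factor, to an error of $\varepsilon$ in the cost. Our lower bounds pass to every model that contains (I.1), including the two-stage model of [2]. Our upper bounds are proved for (I.1).

Later work has identified other tractable cases. Kedad-Sidhoum, Medvedev and Meunier [7] treat $k\le3$ with deterministic matrices and a bounded number of vertices. Cardinal, Goaoc and Wajsbrot [4] treat the case where $k$ and the dimensions of both the decisions and the uncertainty are fixed. Hanasusanto, Kuhn and Wiesemann [5] give reformulations for binary decisions, and Subramanyam, Gounaris and Wiesemann [10] give a branch-and-bound method that accumulates scenarios. Poss, Kurtz, Goerigk and Henke [9] classify the complexity of many variants. To our knowledge, no earlier work lowers the exponent $m^2$ or gives a lower bound on the best possible exponent.

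### Contributions and Paper Outline

We consider the three cases of Table I. Each has a lower exponent $D^-$ and an upper exponent $D^+$.

| Case | Value $V$ | Range | $D^-$ | $D^+$ |
|---|---|---|---|---|
| Two plans | $V_2$ | $m\ge3$ | $m(m-2)$ | $m(m-2)$ |
| Two plans, hyperplane partition | $V_H$ | $m\ge3$ | $2(m-2)$ | $2(m-2)$ |
| $k\ge3$ plans | $V_k$ | $m\ge2k$ | $E-k^2+1$ | $E+2k^2$ |

TABLE I. The exponents for model (I.1), where $E=(k-1)(m^k-km)$.

For fixed $m$ and $k$ in these ranges, we prove the following.

(1) The value can be computed within $\varepsilon$ by solving $O(\varepsilon^{-D^+}\log(1/\varepsilon))$ linear programs.

(2) Under the Strong Exponential Time Hypothesis (SETH), no algorithm that is polynomial in the input length has an exponent of $1/\varepsilon$ below $D^-$.

(3) Every instance has $O(\varepsilon^{-D^+})$ scenarios whose convex hull has the same value up to $\varepsilon$. Some instances need $\Omega(\varepsilon^{-D^-})$.

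(4) For $V_2$ and $V_k$, certifying the value within $\varepsilon$ can require $\Omega(\varepsilon^{-D^-})$ of the necessary conditions of [2].

Statements (3) and (4) use no complexity assumption.

Section II gives the definitions. Section III identifies mixing weights that need not be searched, and Section IV derives the upper bounds. Section V contains the main construction, which makes the remaining weights act as independent parameters of an arbitrary linear system. Sections VI and VII use it to prove the lower bounds.

## II. DEFINITIONS

Throughout, $m$ and $k$ are fixed, and implied constants may depend on them. We write $[m]=\{1,\dots,m\}$, $\Delta_n$ for the probability simplex in $\mathbb R^n$, and $L$ for the length of a rational input. We take $0<\varepsilon\le1/2$ unless stated otherwise.

### A. Plans and Mixing Weights

A *scenario* is any point of $\mathcal P$, and a *plan* is a vector $y\in\Delta_n$. Let $B_v$ be the matrix obtained by subtracting $v$ from every entry of $B$. A plan *serves $B$ at level $v$* if $B_vy\ge0$. A collection of plans *achieves* $v$ if every scenario is served at level $v$ by one of them.

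Let $V_k(\mathcal P)\in[1,2]$ be the largest level that $k$ plans achieve. Rescaling the plans shows that the $k$-adaptable cost of (I.1) is $\mathrm{Adapt}_k(\mathcal P)=1/V_k(\mathcal P)$.

Let $V_H(\mathcal P)$ be the supremum of the levels at which, for some affine function $h$, one plan serves $\mathcal P\cap\{h\ge0\}$ and another serves $\mathcal P\cap\{h\le0\}$. Then $V_1\le V_H\le V_2$. Proposition 6 of [2] is stated for hyperplane partitions, while its search for fixed $m$ ranges over all pairs of plans. We therefore treat both problems.

The following is Proposition 4 of [2], written for general $k$.

*Lemma 1:* Plans $y_1,\dots,y_k$ achieve $v$ if and only if, for every tuple $a\in[m]^k$, there are weights $\lambda^a\in\Delta_k$ such that

$$\sum_{j=1}^k\lambda^a_j\,(B_vy_j)_{a_j}\ge0,\qquad\forall B\in\mathcal P.\tag{II.2}$$

PROOF. The plans achieve $v$ exactly when $\min_{B\in\mathcal P}\max_j(B_vy_j)_{a_j}\ge0$ for every $a$. Apply the minimax theorem to each $a$. □

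### B. Certificates

Let $V$ be one of the values in Table I. Shrinking the uncertainty set can only increase $V$. Borrowing a term from computational geometry [1], we call a finite nonempty set $S\subseteq\mathcal P$ an *$\varepsilon$-coreset* if

$$V(\operatorname{conv}S)\le V(\mathcal P)+\varepsilon.$$

The second kind of certificate comes from [2, Section III-B]. A *necessary condition at level $v$* consists of a set of rows $I\subseteq[m]$ and scenarios $(Q_i)_{i\in I}$ such that no plan has $(Q_iy)_i>v$ for all $i\in I$. A region of $\mathcal P$ *violates* the condition if, for each $i\in I$, it contains a matrix with the same $i$th row as $Q_i$. No plan serves such a region at a level above $v$.

A list of these conditions *certifies* $V_k(\mathcal P)\le v$ if every cover of $\mathcal P$ by $k$ convex regions has a region that violates a condition on the list.

## III. THE GEOMETRY OF THE MIXING WEIGHTS

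Some of the weights in Lemma 1 are redundant, for two separate reasons. The first is that the plans can be pulled toward one another until certain weights vanish. A *line in direction $r$* is a set of $m$ tuples in $[m]^k$ that agree outside coordinate $r$.

*Lemma 2:* Let $k\ge2$, and suppose that $k$ plans achieve $v$.

**(a)** The plans can be chosen so that, for each $r\in[k]$, a single weight vector with $\lambda_r=0$ satisfies (II.2) for all tuples of some line in direction $r$.

**(b)** These $k$ lines together contain at least $k(m-1)+1$ tuples.

PROOF. **(a)** The collections of plans that achieve $v$ form a compact set. Choose one that minimizes $\sum_{j,l}\|y_j-y_l\|^2$. If the plans coincide, any weights will do. Otherwise fix $r$, take weights from Lemma 1, and let $\theta=\min_a\lambda^a_r$. Weights with $\lambda_r^a=0$ remain valid when $a_r$ changes, so it suffices to show that $\theta=0$.

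Suppose that $\theta>0$, and put $y_j'=(1-\theta)y_j+\theta y_r$. Take a scenario $B$ that $y'_r=y_r$ does not serve. Let $s_j=\min_i(B_vy_j)_i$, attained at row $a_j$, and let $l\ne r$ maximize $s_l$. Since $s_r<0$, inequality (II.2) gives

$$(1-\lambda^a_r)s_l\ge\lambda^a_r|s_r|>0.$$

Hence $(1-\theta)s_l\ge\theta|s_r|$, and $y_l'$ serves $B$. The new plans therefore achieve $v$ and are closer together, a contradiction.

**(b)** Map each tuple $a$ to the concatenation of the unit vectors indexed by $a_1,\dots,a_k$, a point of $\mathbb R^{km}$. Differences along the line in direction $r$ span a space of dimension $m-1$ in block $r$. The image of the union of the lines thus has affine dimension at least $k(m-1)$. □

For $k=2$, the lemma says that each plan satisfies one constraint on all of $\mathcal P$. This leaves $(m-1)^2$ weights.

The second reason is homogeneity. Multiplying $y_2$ by a positive scalar has the same effect as multiplying all the odds $\lambda^a_2/\lambda^a_1$ by that scalar, and a linear program can choose the scalar. The next lemma shows that this saves a full factor of $1/\varepsilon$.

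*Lemma 3:* Fix $\ell\ge2$. For each integer $R\ge2$, there is an explicit set $Z$ of $O(R^{\ell-1})$ positive rational vectors in $\mathbb R^\ell$ with the following property. For every $\mu\in[0,1]^\ell$, there are $\rho\in Z$ and $s>0$ such that

$$\Big|\mu_e-\frac1{1+s\rho_e}\Big|\le\frac2R,\qquad\forall e\in[\ell].$$

PROOF. Write $F(x)=1/(1+x)$. At a cost of $1/R$, we may assume that $\mu_e=F(r_e)$ with $r_e\in[1/R,R]$. Let $e^*$ minimize $|\log r_e|$. Write $r_{e^*}=s2^c$, with $s\in[1,2)$ and $c$ an integer. Then $2^{|c|}\le2R$, and every $F(r_e/s)$ is within $2^{2-|c|}$ of $0$ or $1$.

Set $\rho_{e^*}=2^c$. For $e\ne e^*$, let $F(\rho_e)$ be a point of $\{(i-\frac12)/R:i\in[R]\}$ nearest to $F(r_e/s)$. The map that takes $F(x)$ to $F(sx)$ is $u\mapsto u/(u+s(1-u))$, which is 2-Lipschitz on $[0,1]$. So this rounding costs at most another $1/R$.

Given $e^*$ and $c$, each remaining coordinate has at most $2(2^{2-|c|}R+1)\le12\cdot2^{-|c|}R$ possible values. Hence

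$$|Z|\le\ell\sum_{c\in\mathbb Z}\big(12\cdot2^{-|c|}R\big)^{\ell-1}=O(R^{\ell-1}).\qquad\square$$

## IV. APPROXIMATE FORMULATIONS

A *robust system* consists of deterministic linear constraints and $O(1)$ further inequalities, which are linear in the unknowns, affine in $B$, and imposed for all $B\in\mathcal P$. Its feasibility can be decided by one linear program.

*Proposition 1:* In each case of Table I, for every $v$ and $\varepsilon$, there is an explicit family of $O(\varepsilon^{-D^+})$ robust systems such that, for every $\mathcal P$ as in (I.1):

**(a)** if one of the systems is feasible, then $V(\mathcal P)\ge v$;

**(b)** if $V(\mathcal P)>v+\varepsilon$, then one of the systems is feasible.

PROOF. Let $R=\lceil k/\varepsilon\rceil$ and $v'=v+\varepsilon$.

*Two plans.* Take $Z$ from Lemma 3 with $\ell=(m-1)^2$, so that $\ell-1=m(m-2)$. For $p,q\in[m]$ and $\rho\in Z$, the system has unknowns $(u_1,u_2)\in\Delta_{2n}$ and constraints

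$$(B_vu_1)_p\ge0,\qquad(B_vu_2)_q\ge0,\qquad(B_vu_1)_i+\rho_{ij}(B_vu_2)_j\ge0\quad(i\ne p,\ j\ne q).\tag{IV.3}$$

These imply that each scenario has $B_vu_1\ge0$ or $B_vu_2\ge0$. If both vectors are nonzero, normalizing them gives plans that achieve $v$. If one is zero, (IV.3) says that the other, normalized, serves every scenario. This proves (a).

For (b), Lemma 2 gives plans that achieve $v'$, where $y_1$ satisfies some row $p$ and $y_2$ satisfies some row $q$ throughout $\mathcal P$. Apply Lemma 3 to the remaining weights $\mu_{ij}=\lambda_1^{(i,j)}$. Changing $\mu_{ij}$ by at most $\varepsilon$ changes the left side of (II.2) by at most $\varepsilon$. Hence $(y_1,sy_2)/(1+s)$ satisfies (IV.3).

*Hyperplane partitions.* Let $\alpha$ and $\beta$ range over the vectors in $\{0,1/R,\dots,1\}^m$ that have an entry $0$ and an entry $1$. There are $O(R^{2(m-2)})$ pairs. The unknowns are $(u_1,u_2)\in\Delta_{2n}$ and an affine function $h$, and the constraints are

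$$B_vu_1\ge h(B)\,\alpha,\qquad B_vu_2\ge-h(B)\,\beta.\tag{IV.4}$$

Part (a) is clear if $u_1$ and $u_2$ are nonzero. If $u_2=0$, then $h\ge0$ on $\mathcal P$, and $u_1$ serves every scenario. The case $u_1=0$ is symmetric.

For (b), take $y_1,y_2,h$ at level $v'$. If a single plan $y$ achieves $v'$, then $u_1=u_2=y/2$ and $h=0$ satisfy (IV.4). So assume that no single plan does. Then $v'>1$, and $h$ takes both signs on $\mathcal P$. Linear programming duality gives $\alpha,\beta\ge0$ such that, on $\mathcal P$,

$$B_{v'}y_1\ge h(B)\,\alpha,\qquad B_{v'}y_2\ge-h(B)\,\beta.$$

The plan $y(t)=(1-t)y_1+ty_2$ satisfies $B_{v'}y(t)\ge h(B)((1-t)\alpha-t\beta)$. Let $t_i\in[0,1]$ be a zero of the nonincreasing function $(1-t)\alpha_i-t\beta_i$. Replace $y_1$ by $y(\min_it_i)$ and $y_2$ by $y(\max_it_i)$. The new $\alpha$ and $\beta$ are nonnegative, and each has a zero entry. Neither is the zero vector, since no single plan achieves $v'$.

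Divide $y_1$ and $\alpha$ by $\max_i\alpha_i$, and call the scaled plan $u_1$. A row with $\alpha_i=1$ shows that $h\le\|u_1\|_1$ on $\mathcal P$. Rounding $\alpha$ up to the grid therefore increases each $h(B)\alpha_i$ by at most $\varepsilon\|u_1\|_1$. Lowering the level from $v'$ to $v$ compensates for this. Treat $y_2$ and $\beta$ in the same way, and then scale $(u_1,u_2,h)$ so that $(u_1,u_2)\in\Delta_{2n}$.

*Three or more plans.* Choose one line in each direction $r$, and give all its tuples a common weight vector with $\lambda_r=0$. A tuple on several lines uses any one of them. Give each remaining tuple its own weight vector. All weights are multiples of $1/R$, and the system is (II.2) with unknowns $y_j\in\Delta_n$.

Lemma 1 gives (a). Rounding the weights of Lemma 2(a) gives (b). By Lemma 2(b), the number of free coordinates is at most

$$k(k-2)+(k-1)\big(m^k-k(m-1)-1\big)\le E+2k^2.\qquad\square$$

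*Proposition 2:* For model (I.1), in each case of Table I:

**(a)** $V(\mathcal P)$ can be computed within $\varepsilon$ in time $\varepsilon^{-D^+}\operatorname{poly}(L,\log(1/\varepsilon))$;

**(b)** every instance has an $\varepsilon$-coreset of size $O(\varepsilon^{-D^+})$, independently of $n$ and $N$.

PROOF. It suffices to obtain error $2\varepsilon$.

**(a)** Testing the systems of Proposition 1 establishes either $V\ge v$ or $V\le v+\varepsilon$. Use bisection on $v\in[1,2]$.

**(b)** At level $v=V(\mathcal P)+\varepsilon$, all the systems are infeasible. For each system, Farkas' lemma gives a certificate with one multiplier for each robust inequality and each $B^l$. As in [2, Section III-B], average the matrices $B^l$ using the multipliers of one inequality, ignoring inequalities whose multipliers all vanish. The inequalities are affine in $B$, so the system stays infeasible when it is imposed only at these $O(1)$ averages.

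Let $S$ be the set of all averages obtained. Proposition 1(b), applied to $\operatorname{conv}S$, gives $V(\operatorname{conv}S)\le V(\mathcal P)+2\varepsilon$. □

## V. A CONVERSE TO THE BILINEAR FORMULATION

Lemma 1 turns finite adaptability into a linear system with parameters in its matrix. We now go in the opposite direction.

A *parametric system* $\Sigma$ with $D$ parameters is a finite list of inequalities

$$(t_e\varphi+\psi)^\top z\ge0\tag{V.5}$$

in the unknowns $t\in\mathbb R^D$ and $z\in\Delta_\nu$. Each inequality $\sigma\in\Sigma$ has its own index $e\in[D]$ and its own rational vectors $\varphi,\psi\in[-1,1]^\nu$. A *$\gamma$-solution* violates each inequality by at most $\gamma$.

*Proposition 3:* Fix a case of Table I, and let $D=D^-$. There is a constant $C\ge1$ and a polynomial-time map from parametric systems $\Sigma$ with $D$ parameters to instances of (I.1) with the following properties.

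**(a)** $\mathcal P$ is a simplex, and each scenario is determined by any one of its rows. Every $\sigma\in\Sigma$ has its own vertex, whose barycentric coordinate we denote by $w_\sigma(B)$.

**(b)** Suppose that $(t,z)\in[0,1]^D\times\Delta_\nu$ violates each $\sigma$ by at most $\eta_\sigma\ge0$. Then there are $k$ plans such that each $B\in\mathcal P$ is served by one of them at level

$$\frac32-\sum_\sigma\eta_\sigma w_\sigma(B).$$

In the hyperplane case, the sign of an affine function selects the plan.

**(c)** If $V(\mathcal P)\ge\frac32-\varepsilon$ and $\varepsilon\le1/C$, then $\Sigma$ has a $C\varepsilon$-solution.

The construction gives each plan its own block of stations. All plans range over the same convex set, so they must be prevented from mixing the blocks. We spend $k$ lines of tuples on this, as Lemma 2 leads one to expect, and $k$ further tuples when $k\ge3$. One more tuple makes the plans agree on $z$. The weights of the remaining tuples are available as parameters.

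PROOF. *The tuples.* Reserve the lines

$$\mathcal L_r=\{a\in[m]^k:\ a_j=r\text{ for all }j\ne r\},\qquad r\in[k].$$

If $k\ge3$, also reserve the constant tuples $(k+p,\dots,k+p)$ for $p\in[k]$. Call all other tuples *free*. There are $(m-1)^2$ free tuples if $k=2$, and $m^k-km-k$ if $k\ge3$.

Choose a free tuple $a^0$, taking $a^0=(3,3)$ when $k=2$. In the hyperplane case, call the other free pairs of the form $(i,3)$ or $(3,j)$ *active*. In the other two cases, all free tuples except $a^0$ are active. There are exactly $D$ pairs $(a,j)$ with $a$ active and $j\in[k-1]$. Identify these pairs with the indices $e\in[D]$.

*The scenarios.* Let $M=4k^2$ and $\theta=1/(4k)$. A *test* on a tuple $a$, with vectors $f_1,\dots,f_k\in[-1,1]^\nu$, is a matrix with $m$ rows and $k$ blocks of $\nu$ columns. In block $j$, row $a_j$ equals $f_j^\top$, and every other entry equals $M$.

In the following list, a scalar stands for a constant vector, and $\delta_{jp}$ is the Kronecker delta. Tests 2 and 3 are used only when $k\ge3$.

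1. For each $r\in[k]$, take a test on $(r,\dots,r)$ with $f_j=-\delta_{jr}$.
2. For distinct $p,r\in[k]$, take a test on $(r,\dots,r)$ with $f_j=\delta_{jp}-1/(k-1)$.
3. For each $p\in[k]$, take a test on $(k+p,\dots,k+p)$ with $f_j=\delta_{jp}-(1-\theta)$.
4. Let $f$ be $\mathbf 1$ or any vector $\varphi$ or $\psi$ occurring in $\Sigma$. For each such $f$ and each ordered pair $p\ne q$, take a test on $a^0$ with $f_j=(\delta_{jp}-\delta_{jq})f$.
5. For each $\sigma\in\Sigma$, with index $e=(a,p)$, take a test on $a$ with $f_j=\delta_{jp}\varphi+(\psi-\varphi)/(2k)$.

Append one *label column* for each test. This column equals $-2$ in its own test and $-1$ in all the others. Let $\mathcal G$ be the convex hull of the resulting matrices. Let $\mathcal P$ be its image under the entrywise map $B=\frac32+G/(2M)$.

**(a)** In any row, the label columns reveal the weight of each test in a convex combination. The vertex of $\sigma$ is its test of type 5.

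**(b)** Let $y_j$ equal $z$ in block $j$ and zero elsewhere. Choose weights as follows.

- On $\mathcal L_r$, use the uniform weights on $[k]\setminus\{r\}$. A tuple on two lines may use either line.
- On $(k+p,\dots,k+p)$, when $k\ge3$, put $1-\theta$ on $p$ and divide the rest equally.
- On $a^0$, use the uniform weights.
- On an active tuple, put $\lambda^a_j=(1+t_{(a,j)})/(2k)$ for $j<k$, and put the rest on $k$.

In the hyperplane case some free pairs remain. The odds $\rho_{ij}=\lambda_2^{(i,j)}/\lambda_1^{(i,j)}$ of the active pairs lie in $[1,3]$, and $\rho_{33}=1$. Define the remaining weights by $\rho_{ij}=\rho_{i3}\rho_{3j}\in[1,9]$. In every case, each nonzero weight is at least $1/M$.

Let $G$ be a test on a tuple $b$, and let $a$ be any tuple. Consider the sum $\sum_j\lambda_j^a(Gy_j)_{a_j}$.

If $a_j\ne b_j$ for some $j$ with $\lambda_j^a>0$, that term is at least $1$. The other terms total at least $-1$, so the sum is nonnegative.

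Otherwise, either $a=b$, or $a$ carries the weights of some $\mathcal L_r$ and $b\in\mathcal L_r$. In the latter case $b=(r,\dots,r)$, since no other tuple of $\mathcal L_r$ carries a test. Either way $\lambda^a=\lambda^b$, and the sum equals $\sum_j\lambda^b_jf_j^\top z$. This is $0$ for tests of types 1–4. For type 5 it is $(t_e\varphi+\psi)^\top z/(2k)\ge-\eta_\sigma$.

Let $\tilde G$ be obtained by adding $\sum_\sigma\eta_\sigma w_\sigma(B)$ to every entry of $G$. We have shown that

$$\sum_j\lambda_j^a(\tilde Gy_j)_{a_j}\ge0,\qquad\forall a\in[m]^k,\tag{V.6}$$

at the vertices, and hence throughout $\mathcal G$. Taking $a_j$ to be the worst row for $y_j$ shows that $\tilde Gy_j\ge0$ for some $j$. This gives the claimed level.

In the hyperplane case, the free pairs are those with $i\ne2$ and $j\ne1$. At each vertex put $h=\min_{i\ne2}(\tilde Gy_1)_i/\rho_{i3}$, and extend $h$ affinely over the simplex. By (V.6),

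$$(\tilde Gy_1)_i\ge\rho_{i3}h\quad(i\ne2),\qquad(\tilde Gy_2)_j\ge-h/\rho_{3j}\quad(j\ne1)$$

at the vertices, and hence everywhere. The pairs $(2,2)$ and $(1,1)$ give $(\tilde Gy_1)_2\ge0$ and $(\tilde Gy_2)_1\ge0$. So $y_1$ serves $\{h\ge0\}$ and $y_2$ serves $\{h\le0\}$.

**(c)** Since $V\le V_k$, some plans $y_1,\dots,y_k$ achieve $\frac32-\varepsilon$. Put $\varepsilon_1=2M\varepsilon$, and take $C$ large enough that $\varepsilon_1\le\theta$. Every label column is dominated by every other kind of column, so we may assume that the plans do not use label columns. Lemma 1 gives weights with

$$\sum_j\lambda_j^a(Gy_j)_{a_j}\ge-\varepsilon_1,\qquad\forall a\in[m]^k,\ G\in\mathcal G.\tag{V.7}$$

Let $S_{jp}$ be the mass of $y_j$ in block $p$. We claim that, after renumbering the plans and their weights, $S_{jj}\ge1-O(\varepsilon)$ for all $j$.

Test 1 gives

$$\sum_j\lambda_j^{(r,\dots,r)}S_{jr}\le\varepsilon_1.\tag{V.8}$$

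If $k=2$, each block therefore receives mass at most $\varepsilon_1$ from some plan. These two plans are distinct, and the claim follows.

If $k\ge3$, test 3 shows that each block receives mass at least $1-2\theta>\frac12$ from some plan. Renumber so that $S_{pp}\ge1-2\theta$ for all $p$. For $p\ne r$, test 2 gives

$$\frac1{k-1}-\theta\le\sum_j\lambda_j^{(r,\dots,r)}S_{jp}\le\lambda_p^{(r,\dots,r)}+2\theta.$$

Hence $\lambda_p^{(r,\dots,r)}\ge\theta$. By (V.8), $S_{pr}\le\varepsilon_1/\theta$, which proves the claim.

Let $z_j\in\Delta_\nu$ be block $j$ of $y_j$, normalized. All entries of a test are bounded by $M$. The claim and (V.7) therefore imply

$$\sum_j\lambda_j^af_j^\top z_j\ge-O(\varepsilon)$$

for every test on every tuple $a$. Test 4 with $f=\mathbf 1$ gives $\lambda_j^{a^0}=1/k+O(\varepsilon)$. The other tests of type 4 then give $f^\top z_j=f^\top z_1+O(\varepsilon)$ for every vector $f$ occurring in $\Sigma$. Finally, set $t_{(a,j)}=2k\lambda_j^a-1$. Test 5 now gives $(t_e\varphi+\psi)^\top z_1\ge-O(\varepsilon)$. None of the implied constants depends on $\Sigma$. □

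## VI. COMPLEXITY

We use two standard hypotheses [6]. SETH implies that, for every $\delta>0$, satisfiability of CNF formulas with $s$ variables cannot be decided in time $2^{(1-\delta)s}$ times a polynomial in the formula size. The weaker Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, 3-SAT cannot be decided in time $2^{\delta s}$ times such a polynomial.

*Proposition 4:* Assume SETH. In each case of Table I, and for every $\delta>0$, no algorithm computes $V(\mathcal P)$ within $\varepsilon$, for all instances of (I.1) and all $\varepsilon$, in time $\varepsilon^{-(D^--\delta)}\operatorname{poly}(L)$.

The proof packs many Boolean variables into each parameter, using geometric weights and linearized products. This idea comes from Matsui's hardness proof for multiplicative programming [8]; see also [3] on the complexity of parametric constraint matrices. For a sharp exponent, the packing must use only about one bit of accuracy per Boolean variable.

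*Lemma 4:* Fix positive integers $D$ and $b$. From a CNF formula $\Phi$ with $s$ variables, one can construct in polynomial time a parametric system with $D$ parameters and a rational $\gamma_0\in(0,1)$ such that

$$1/\gamma_0\le2^{(1+7/b)s/D}\operatorname{poly}(|\Phi|).$$

If $\Phi$ is satisfiable, the system has an exact solution with $t\in[0,1]^D$. Otherwise it has no $\gamma_0$-solution.

PROOF. Let $K=2^b$, $Q=8K+1$ and $T=\lceil s/(bD)\rceil$. Adding unused variables if necessary, split the variables into groups of size $b$, indexed by $(e,r)\in[D]\times[T]$. An assignment to a group is an integer in $\{0,\dots,K-1\}$. Encode it in unary by binary variables

$$x_{e,r,1}\ge\dots\ge x_{e,r,K-1}.$$

Each variable of $\Phi$ is then a linear function of this code, with coefficients in $\{0,\pm1\}$. The monotonicity and clause inequalities form a linear system $\Lambda$ with polynomially bounded integer coefficients. It has a binary solution exactly when $\Phi$ is satisfiable.

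We relax $x$ to $[0,1]$ and use $t_e$ to enforce integrality in the groups $(e,1),\dots,(e,T)$. Suppress $e$ from the notation. An index $p=(r,c)$ has *rank* $r$ and weight $\omega_p=Q^{-r}$, so $\sum_p\omega_p\le1/8$. Introduce variables $X_{pq}\in[0,1]$, and impose, for all indices,

$$\begin{aligned}t&\le\sum_p\omega_px_p,&\qquad t\,x_q&\ge\sum_p\omega_pX_{pq},\\X_{pq}&\ge x_p+x_q-1,&X_{(r,c),(r,c')}&\ge x_{(r,\max\{c,c'\})}.\end{aligned}\tag{VI.9}$$

A binary solution of $\Lambda$ satisfies these with $X_{pq}=x_px_q$ and $t=\sum_p\omega_px_p$.

Conversely, suppose that $\Lambda$ and (VI.9) hold within $\gamma$. Put $Y_{pq}=X_{pq}-x_px_q$ and $g_p=\min\{x_p,1-x_p\}$. The first two inequalities of (VI.9) give

$$\sum_p\omega_pY_{pq}\le2\gamma.\tag{VI.10}$$

The third, together with $X_{pq}\ge0$, gives

$$Y_{pq}\ge-\min\{g_p,g_q\}-\gamma.\tag{VI.11}$$

For $p=(r,c)$ and $q=(r,c')$ with $c\ge c'$, the fourth shows that both $Y_{pq}$ and $Y_{qp}$ are at least $x_p(1-x_q)-\gamma$.

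Fix a rank $r$, and let $A_r$ be the sum of $g_p$ over that rank. Call an index *low* if $x_p\le\frac12$, and *high* otherwise. In rank $r$, choose a nonempty one of these two classes that carries at least half of $A_r$. If it is the low class, let $q$ be its first index. If it is the high class, let $q$ be its last index. Then $Y_{pq}\ge g_p/2-\gamma$ for every $p$ in the chosen class, and $Y_{pq}\ge-\gamma$ for the rest of the rank.

The ranks after $r$ have total weight at most $Q^{-r}/8$, and $g_q\le A_r$. Using (VI.11) for all ranks other than $r$, we obtain from (VI.10)

$$2\gamma\ \ge\ \tfrac14Q^{-r}A_r-\sum_{r'<r}Q^{-r'}A_{r'}-\tfrac18Q^{-r}A_r-\gamma.$$

Thus the quantity $3\gamma+\sum_{r'\le r}Q^{-r'}A_{r'}$ grows by a factor of at most $9$ from one rank to the next. It follows that

$$g_p\le3\gamma(9Q)^T\le3\gamma\,2^{(b+7)T}\qquad\text{for all }p.$$

Take $\gamma=2^{-(b+7)T}/\operatorname{poly}(|\Phi|)$, with a sufficiently large polynomial. Then rounding $x$ violates each inequality of $\Lambda$ by less than $1$. By integrality it satisfies $\Lambda$ exactly, so $\Phi$ is satisfiable.

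It remains to put the system in the form (V.5). Collect all the variables $x$ and $X$ into a vector $\xi\in\mathbb R^\ell$. Substitute $\xi_i=\ell z_i$ with $z\in\Delta_{\ell+1}$, and write constants as multiples of $\mathbf 1^\top z$. Add the inequalities $\xi_i\le1$ and $0\le t_e\le1$. Divide by a polynomial factor to bring all coefficients into $[-1,1]$. After truncating $\xi$ at $1$, a $\gamma_0$-solution satisfies $\Lambda$ and (VI.9) within $\gamma_0\operatorname{poly}(|\Phi|)$. So $\gamma_0=\gamma/\operatorname{poly}(|\Phi|)$ has the required properties. □

We can now prove Proposition 4.

PROOF. Let $D=D^-$; we may assume that $\delta<D$. Apply Lemma 4 and then Proposition 3. A satisfiable formula gives $V(\mathcal P)\ge\frac32$, and an unsatisfiable one gives $V(\mathcal P)<\frac32-\gamma_0/C$. With accuracy $\gamma_0/(3C)$, the supposed algorithm distinguishes the two cases in time

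$$2^{(1+7/b)(1-\delta/D)s}\operatorname{poly}(|\Phi|).$$

For a sufficiently large constant $b$, this contradicts SETH. □

*Corollary 1:* For model (I.1):

**(a)** deciding whether $V_2(\mathcal P)\ge v$ takes polynomial time for $m=2$, and is NP-hard for every fixed $m\ge3$;

**(b)** under ETH, neither $V_2$ nor $V_H$ can be computed within $\varepsilon$ for all $m$ in time $f(m)(L/\varepsilon)^c$, for any function $f$ and absolute constant $c$.

PROOF. **(a)** The reduction above gives hardness. For $m=2$, only one weight remains after Lemma 2, and $Z=\{1\}$ has the property in Lemma 3 for every $R$. The four systems (IV.3) therefore work for every $\varepsilon$. By compactness of $\Delta_{2n}$, one of them is feasible at level $v$ exactly when $V_2\ge v$.

**(b)** With $b=1$, the reduction would solve 3-SAT in time $2^{8cs/D}\operatorname{poly}(|\Phi|)$. Choosing a large constant $m$ makes $8c/D$ arbitrarily small. □

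Proposition 6 of [2] states the running time $\operatorname{poly}(d,n,m,1/\varepsilon)\,e^{\kappa}$, where $d=\dim\mathcal P$ and $\kappa=\min\{d,n,m\}$. By part (b), under ETH this bound cannot hold unless the degree of the polynomial is allowed to grow with $\kappa$.

## VII. AN EXAMPLE WITH NO SHORT CERTIFICATE

We now construct an instance with many different collections of plans that almost achieve level $\frac32$. Each collection fails because of a different vertex, and one scenario can reveal only a bounded number of these failures.

*Proposition 5:* In each case of Table I, and for every sufficiently small $\varepsilon$, there is an instance of (I.1) such that:

**(a)** every $\varepsilon$-coreset has $\Omega(\varepsilon^{-D^-})$ scenarios;

**(b)** in the cases $V_2$ and $V_k$, every list of necessary conditions that certifies a bound $v\le V(\mathcal P)+\varepsilon$ has $\Omega(\varepsilon^{-D^-})$ members.

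PROOF. Let $D=D^-$, take $C$ from Proposition 3, and put $R=\lfloor1/(8CD\varepsilon)\rfloor$. For small $\varepsilon$, we have $\varepsilon R\ge1/(16CD)$. Index the coordinates of $z$ by the grid points $\tau\in\{1/R,\dots,1\}^D$. Let $\chi_\theta(x)$ equal $1$ if $x>\theta$, and $-1$ otherwise. Consider the parametric system

$$\sum_\tau z_\tau\,\chi_\theta(\tau_e)(t_e-\tau_e)\ge0,\qquad e\in[D],\ \theta\in\{0,1/R,\dots,1\},\tag{VII.12}$$

$$-z_\tau/R\ge0\qquad\text{for every grid point }\tau.\tag{VII.13}$$

Suppose that it has a $\gamma$-solution with $\gamma=1/(4DR)$. For each $e$, choose $\theta$ so that $\tau_e>\theta$ exactly when $\tau_e>t_e$. Summing the corresponding inequalities (VII.12) gives

$$\sum_\tau z_\tau\|\tau-t\|_1\le\frac1{4R}.$$

At most one grid point is at distance less than $1/(2R)$ from $t$. Hence some $z_\tau\ge\frac12$, which violates (VII.13) by more than $\gamma$. So there is no such solution. By Proposition 3(c), the resulting instance satisfies

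$$V(\mathcal P)<\frac32-\frac1{4CDR}\le\frac32-2\varepsilon.$$

On the other hand, fix $\tau$, let $t=\tau$, and let $z$ be the point mass at $\tau$. Only the inequality (VII.13) for $\tau$ is violated, and only by $1/R$. Write $w_\tau$ for the barycentric coordinate of its vertex. Proposition 3(b) gives plans $y_1^\tau,\dots,y_k^\tau$ such that each $B$ is served by one of them at level $\frac32-w_\tau(B)/R$.

Say that $B$ *exposes* $\tau$ if $w_\tau(B)>\varepsilon R$. Barycentric coordinates sum to one, so a scenario exposes at most $16CD$ grid points.

**(a)** If $|S|<R^D/(16CD)$, some $\tau$ is exposed by no point of $S$, and hence by no point of $\operatorname{conv}S$. The plans for this $\tau$ show that

$$V(\operatorname{conv}S)\ge\frac32-\varepsilon>V(\mathcal P)+\varepsilon.$$

So $S$ is not an $\varepsilon$-coreset.

**(b)** Suppose that the list has fewer than $R^D/(16CDm)$ conditions. Each involves at most $m$ scenarios, so some $\tau$ is exposed by none of them. The regions

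$$\mathcal P_j=\Big\{B\in\mathcal P:\ By_j^\tau\ge\big(\tfrac32-w_\tau(B)/R\big)\mathbf 1\Big\},\qquad j\in[k],$$

are convex and cover $\mathcal P$. If $\mathcal P_j$ violated a condition $(Q_i)_{i\in I}$, it would contain every $Q_i$, because a row determines its scenario. We would then have $(Q_iy_j^\tau)_i\ge\frac32-\varepsilon>v$ for all $i\in I$, contrary to the definition of a necessary condition. This cover therefore violates no condition, and the list is not a certificate. □

## VIII. CONCLUSION

In the scheduling model (I.1), the exponent $m^2$ of Bertsimas and Caramanis can be lowered by $2m$, and under SETH by no more. Pulling the two plans together removes $2m-1$ weights, and rescaling one plan removes another. The remaining $m(m-2)$ weights can act as independent parameters. The same count gives, unconditionally, the exponent of the worst-case coreset size.

Three questions remain open. For $k\ge3$, the exponent is determined only for $m\ge2k$, and only up to an additive constant depending on $k$. For lists of necessary conditions, we have proved a lower bound but no matching upper bound. Finally, our upper bounds use convex combinations and rescalings of the plans, so the exponents may be larger with integer variables or first-stage decisions.
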